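# Traveling Waves Are the Only Periodic Solutions That Do Not Identify the Kuramoto–Sivashinsky Equation among All Polynomial PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery guarantees for PDE identification assume that the candidate differential terms are linearly independent along the observed solution. Which solutions have this property? We answer the question for real, spatially periodic solutions of the one-dimensional Kuramoto–Sivashinsky equation. Unless such a solution is a traveling wave, it and all its spatial derivatives are algebraically independent on every observation window. It therefore determines the equation in every polynomial dictionary, of any order and any degree. Given uniformly consistent derivative estimates, thresholded ℓ₁-regularized least squares then recovers the signed support without a mutual incoherence condition. The proof uses differential Galois theory and the motion of complex singularities.

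## 1 Introduction

In PDE identification, one observes a single solution $u$ and seeks to write $u_t$ as a combination of terms from a dictionary. The answer is unique exactly when those terms are linearly independent along $u$. For polynomial dictionaries, uniqueness fails when the profiles $u(\cdot,t)$ obey a common algebraic ordinary differential equation (ODE).

He, Huo, Kang, Mei and Suh [1] make this connection in their recovery theory for ℓ₁-regularized pseudo least squares; see also [2]. For two equations, they examine their invertibility condition by solving the ODE and substituting the result into the PDE. They point out that this is difficult for other nonlinear equations. The consistency theory of Messenger and Bortz [4], which covers the Kuramoto–Sivashinsky equation, also assumes full rank.

Scholl, Bacho, Boche and Kutyniok [5] give criteria for uniqueness, including algebraic independence. Linear evolution equations are studied in [6], and chaotic ODEs in [8]. Boullé, Halikias, Otto and Townsend [7] prove that either no input or almost every input identifies an analytic system. These results do not decide whether a prescribed trajectory of a chaotic PDE is exceptional.

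We determine all exceptional real periodic trajectories of the Kuramoto–Sivashinsky (KS) equation, a standard benchmark of the field [3]. They are the traveling waves. There is no restriction on the period, the initial datum, the window or the size of the dictionary. To our knowledge this classification is new.

The main difficulty is that the hypothetical ODE has arbitrary order and degree, so it cannot be solved. We instead study singularities of $u$ at complex $x$. A solution that satisfies an algebraic ODE and has one branch point of the local type described in Section 2.2 must be a wave, possibly accelerating. Conversely, every nonconstant real periodic solution has such a branch point.

The local exponents at these singularities are classical [9], and Eremenko [10] classified the meromorphic traveling waves. We borrow the use of Galois groups of higher variational equations from work such as [11]. We also use the method of Fuchsian reduction [12] and the idea of following poles as particles [13].

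Section 2 sets up the problem, and Section 3 states the main results. Section 4 reduces them to two propositions about singularities. We conclude in Section 5 and prove the propositions in the Appendices.

## 2 Model for PDE Identification

### 2.1 Equation and Dictionary

Let $u$ be a smooth real solution, $L$-periodic in $x$, of
$$u_t+uu_x+u_{xx}+u_{xxxx}=0,\qquad x\in\mathbb R,\ t>0. \tag{1}$$
Any other positive coefficients reduce to these by scaling. A *traveling wave* is a solution $U(x-ct)$. This includes steady states and constants.

The solution is real analytic. Moreover, for some $y_0,s_0\in(0,1)$ it is holomorphic and bounded on
$$\{|\operatorname{Im}x|<2y_0\}\times\Sigma_{s_0},\qquad \Sigma_s=\{\operatorname{Re}t>3-s,\ |\operatorname{Im}t|<s\}. \tag{2}$$
Indeed, $u$ is bounded in $H^1$ for $t\ge1$ [14]. Starting from any such time, Duhamel's formula is a contraction in the norm $\sup_t\sum_k e^{|k|\operatorname{Re}t}|\hat u_k(t)|$ on a complex time sector of fixed size.

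A *dictionary* is a finite list of distinct monomials $f_1,\dots,f_K$ in $u,u_x,u_{xx},\dots$ that contains $uu_x,u_{xx},u_{xxxx}$. Write (1) as $u_t=\sum\beta_j^*f_j$. For a rectangle $\Omega\Subset\mathbb R\times(0,\infty)$, the Gram matrix is
$$\mathbf G_{ij}=|\Omega|^{-1}\int_\Omega f_if_j\,dx\,dt .$$

We write $D(x,r)$ for a complex disc and $D(r)=D(0,r)$. Primes denote time derivatives unless stated otherwise.

### 2.2 Singular Expansions

We also consider holomorphic solutions of
$$u_t+uu_x+bu_{xx}+u_{xxxx}=0. \tag{3}$$
*Rescaling by $\delta\in\mathbb C^*$* replaces $u$ by $\delta^3u(x_0+\delta x,t_0+\delta^4t)$ and $b$ by $\delta^2b$.

Let $r=(13+i\sqrt{71})/2$, so that $r+\bar r=13$ and $r\bar r=60$. Let $S$ be the additive monoid generated by $1,r,\bar r$. Put $z=x-\xi(t)$, $p=\xi'$ and $g=\xi''$. The series
$$u=p+\sum_{j\in S}v_j(t)z^{j-3},\qquad v_0=120, \tag{4}$$
solves (3) formally if and only if, for $j\ne0$,
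$$(j-6)\Big[(j+1)(j-r)(j-\bar r)v_j+\tfrac12\sum_{i\ne0,j}v_iv_{j-i}+b(j-5)v_{j-2}\Big]+v_{j-4}'+g\,\delta_{j7}=0. \tag{5}$$
Thus $v_1=v_3=v_5=0$ and $v_2=60b/19$. The functions
$$h=v_6,\qquad A=v_r,\qquad B=v_{\bar r}$$
are free. Every $v_j$ is a differential polynomial of weight $j$, where $b,h,g,A,B$ have weights $2,6,7,r,\bar r$ and a prime adds $4$.

**Definition 2.1.** A solution has *singular data* $(\xi,h,A,B)$, holomorphic on a $t$-disc, if one of its analytic continuations has the asymptotic expansion (4) as $z\to0$ in a sector, locally uniformly in $t$. The solution is *tame* if $A=B=0$ in all its singular data.

## 3 Recovery Theory for the Kuramoto–Sivashinsky Equation

### 3.1 The Main Result: Uniqueness in Every Dictionary

**Theorem 3.1.** *Let $u$ be a real periodic solution of (1), and let $\Omega$ be any rectangle as above. The following are equivalent.*

1. *$u$ is a traveling wave.*
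2. *$\mathbf G$ is singular for some dictionary.*
3. *$P(u,u_x,\dots,\partial_x^nu)=0$ on $\Omega$ for some $n$ and some polynomial $P\neq0$.*
4. *For uncountably many $t>0$, the profile $u(\cdot,t)$ satisfies a nontrivial algebraic ODE, which may depend on $t$ and contain $x$.*

*Proof.* See Section 4. □

### 3.2 Error Bound and Signed Support Recovery

Sample $\Omega$ on a uniform grid with $N$ points. Let $\widehat{\mathbf u}_t$ and $\widehat{\mathbf F}$ estimate $u_t$ and the features with entrywise error at most $\epsilon$. Local polynomial estimators for which $\epsilon\to0$ in probability are studied in [1, 2]. Their ℓ₁-regularized estimator is
$$\widehat{\boldsymbol\beta}^\lambda=\arg\min_{\boldsymbol\beta}\ \frac1{2N}\|\widehat{\mathbf u}_t-\widehat{\mathbf F}\boldsymbol\beta\|_2^2+\lambda\|\boldsymbol\beta\|_1 .$$

**Theorem 3.2.** *Fix $\Omega$, a dictionary, and a real periodic solution of (1) that is not a traveling wave. If the mesh, $\epsilon$ and $\lambda>0$ are small enough, then $\widehat{\boldsymbol\beta}^\lambda$ is unique and*
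$$\|\widehat{\boldsymbol\beta}^\lambda-\boldsymbol\beta^*\|_\infty\le C(\epsilon+\lambda).$$
*Discarding the entries smaller than $\sqrt{\epsilon+\lambda}$ in modulus gives the signed support of $\boldsymbol\beta^*$. The constants depend on $u$, $\Omega$ and the dictionary.*

*Proof.* By Theorem 3.1, $\mathbf G$ is positive definite. Hence $\widehat{\mathbf G}=\widehat{\mathbf F}^T\widehat{\mathbf F}/N$ has least eigenvalue at least $\Lambda_{\min}(\mathbf G)/2$ when the mesh and $\epsilon$ are small. The optimality condition is
$$\widehat{\mathbf G}(\widehat{\boldsymbol\beta}^\lambda-\boldsymbol\beta^*)=\widehat{\mathbf F}^T(\widehat{\mathbf u}_t-\widehat{\mathbf F}\boldsymbol\beta^*)/N-\lambda\mathbf z,\qquad\|\mathbf z\|_\infty\le1 .$$
The right side is $O(\epsilon+\lambda)$, and both claims follow. □

In particular, the invertibility and minimal eigenvalue conditions (A1) and (A3) of [1] hold whenever the estimates are this accurate.

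## 4 Invertibility and Complex Singularities

**Proposition 4.1.** *Let $u$ be a holomorphic solution of (1) with $P(u,\dots,\partial_x^nu)=0$, where $P\ne0$ is a polynomial. If $u$ is not tame, then $u_t+(c+gt)u_x=g$ for constants $c,g\in\mathbb C$.*

*Proof.* See Appendix B. □

**Proposition 4.2.** *A tame real periodic solution of (1) is constant.*

*Proof.* See Appendix C. □

*Proof of Theorem 3.1.* A traveling wave satisfies $(u-c)u_x+u_{xx}+u_{xxxx}=0$. So the first statement implies the others, and the second and third are clearly equivalent.

By counting transcendence degrees, a function satisfying an algebraic ODE also satisfies an autonomous one with integer coefficients. There are countably many such ODEs. Analyticity in $t$ therefore shows that the fourth statement implies the third.

Assume the third statement, with $u$ nonconstant. The two propositions give $u_t+(c+gt)u_x=g$. The mean of $u$ is conserved, so $g=0$. Taking real parts shows that $u$ is a traveling wave. □

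**Example 4.1.** A nonconstant trigonometric polynomial is not a traveling wave profile, because $uu_x$ doubles its highest frequency. Every solution with such an initial datum therefore identifies (1) in every dictionary.

**Example 4.2.** Periodicity is needed, as $u=x/t$ shows. The analogous statement for Burgers' equation is false. There, $u=-2\theta_x/\theta$ with $\theta=2+e^{-t}\cos x$ is periodic and not a traveling wave, yet it inherits an algebraic ODE from $\theta_{xxx}+\theta_x=0$.

## 5 Conclusion

For periodic KS data, the rank assumptions of recovery theory hold in all polynomial dictionaries exactly when the solution is not a traveling wave. The same theorem shows that no other real periodic solution has a closed form built from differentially algebraic functions, such as elementary, elliptic or Painlevé functions.

Our argument gives no explicit lower bound for $\Lambda_{\min}(\mathbf G)$. For nonperiodic solutions, Proposition 4.1 still applies, but we have not classified the tame ones.

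## A Local Analysis

### A.1 Continuation of Solutions

**Lemma A.1.**

*(a) If $A=B=0$ and $b,p,g,h$ are bounded on a disc, then (4) converges for $0<|z|<c$ over any smaller disc. Here $c$ depends only on the bounds and the discs.*

*(b) Let solutions $u_j$ of (3), with $b_j\to b$, converge to $u$ near $\{x_0\}\times D$. Suppose $u$ continues holomorphically along $\gamma\times D$, where $\gamma$ is a compact path from $x_0$. For $D'\Subset D$ and large $j$, the $u_j$ continue along $\gamma\times D'$ and converge there.*

*Proof.* (a) Let $d\le1$ be the distance to the boundary, and put $n_j=\sup|v_j|d^j$. Cauchy's estimate gives $\sup|v_j'|d^{j+1}\le e(j+1)n_j$. By (5), $n_j\le C(\sum n_in_{j-i}+n_{j-2}+n_{j-4})$ for $j>7$. Hence $n_j$ grows at most geometrically.

(b) Use the Cauchy–Kovalevskaya theorem and rescaling. Cauchy data with $|\partial_x^iu|\le\delta^{-3-i}$ for $i\le3$ on $D(t,\delta^4)$ give a uniformly bounded solution on $D(x,c\delta)\times D(t,c\delta^4)$. Fix a small $\delta$ and advance along $\gamma$ in steps $c\delta/2$. Vitali's theorem gives convergence after each step. The total loss of $t$-radius is $O(\delta^3)$. □

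Near a singularity, write
$$u=120w^{-3},\qquad \partial_x^iu=c_iw^{-3-i}(1+Y_i),\qquad(c_1,c_2,c_3)=(-360,1440,-7200).$$
Take $(w,t)$ as coordinates, with $x=X(w,t)$. Then (3) becomes $X_w=1/(1+Y_1)$ together with
$$\begin{aligned}
w\partial_wY_1&=4(1+Y_1)-4\frac{1+Y_2}{1+Y_1},\qquad
w\partial_wY_2=5(1+Y_2)-5\frac{1+Y_3}{1+Y_1},\\
w\partial_wY_3&=6Y_3+\frac{w^3X_t}{20}+\frac{bw^2(1+Y_2)}{5(1+Y_1)} .
\end{aligned}$$

**Lemma A.2.** *There is an absolute $\eta>0$ with the following property. Suppose $|Y(w_0,\cdot)|\le\eta$ on $D(\rho)$, and $w_0>0$ is small in terms of $|b|$, $\rho$ and $\sup|X_t(w_0,\cdot)|$. Then $u$ has singular data over $D(\rho/2)$, depending continuously on $b$ and on the values of $X,Y$ at $w_0$.*

*Moreover, two solutions with the same singular data in the same sector coincide.*

*Proof.* Write the system as $w\partial_wY=JY+R$, where $J$ has eigenvalues $6,r,\bar r$ and $R=O(|Y|^2+|bw^2|+|w^3X_t|)$. On the region $|\arg w|<\pi/4$, $|w|<2w_0$, $|t|+|w-w_0|<\rho$, solve
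$$Y=(w/w_0)^JY(w_0)+\int_{w_0}^w(w/s)^JR\,\frac{ds}s,\qquad X=X(w_0)+\int_{w_0}^w\frac{ds}{1+Y_1},$$
integrating along segments. We have $\|(w/s)^J\|\le C|w/s|^6$, whose integral against $|ds/s|$ is bounded. Cauchy's estimate gives
$$|X_t(s,t)|\le|X_t(w_0,t)|+C\|Y\|_\infty\log\frac{|w-w_0|}{|w-s|},$$
and likewise for differences. The logarithm is integrable. We obtain a contraction on a small ball in the supremum norm.

On smaller $t$-discs, $X_t$ is bounded, and Gronwall's inequality gives $Y=O(w^2)$. Each further substitution into the integral equation gains at least one order, with an arbitrarily small loss of $t$-radius. This yields a full expansion in $w^j\log^nw$, $j\in S$, with locally uniform bounds. Its coefficients depend continuously on the data by Vitali's theorem.

Inverting $z=X(w,t)-X(0,t)$ gives a formal solution in $z$ and $\log z$. The roots $6,r,\bar r$ in (5) are simple and their source terms vanish. So no logarithm occurs, and the series is (4).

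If two solutions have the same singular data, then $Y-\tilde Y$ vanishes to infinite order at $w=0$. Integrate the difference of the equations from $0$, on the cone $|t|+|w|<\rho'$. The same estimates give a contraction in the norm $\sup|w|^{-7}|Y-\tilde Y|$ for small $\rho'$. Hence $Y=\tilde Y$. □

### A.2 The Limiting ODE

In the next lemma, primes denote $x$-derivatives.

**Lemma A.3.** *Every nonconstant solution of $U'''+U^2/2=c$ has singular data, as a stationary solution of (3) with $b=0$.*

*Proof.* The jet $(U,U',U'')$ is unbounded under continuation, since otherwise $U$ would be entire and bounded. Let $\mathcal K$ be the set of nonzero limits of these jets under rescalings with $\delta\to0$. It is nonempty and compact modulo rescaling, and it is invariant under the ODE with $c=0$. By Lemma A.2, it suffices to show that $\mathcal K$ contains a jet of $120x^{-3}$. Normalize the ODE to $U'''=U^2$, so that this solution becomes $60(x_0-x)^{-3}$.

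If $U\ne0$ on $\mathcal K$, then $|U'^3/U^4|$ attains its maximum there. By the maximum principle, $U'^3/U^4$ is constant along the corresponding solution, which is therefore the rational one.

Otherwise some solution in $\mathcal K$ vanishes at $x=0$. Put $(Z_1,Z_2,Z_3)=(U'/U,\,U''/U',\,U^2/U'')$. As $x\to0$, this triple is asymptotic to one of
$$(1/x,\ c_1,\ c_2x^2),\qquad(2/x,\ 1/x,\ c_1x^4),\qquad(1/x,\ c_1x^3,\ 3/x).$$
For a suitable $\arg x$, the arguments $\varphi_i$ of the $Z_i$ thus lie in an arc of length less than $\pi/2$.

From such a point, move with unit speed in the direction $e^{-i\varphi}$, where $\varphi$ is the median of the $\varphi_i$. The equations
$$Z_1'/Z_1=Z_2-Z_1,\qquad Z_2'/Z_2=Z_3-Z_2,\qquad Z_3'/Z_3=2Z_1-Z_3$$
show that a largest argument $\varphi_i$ decreases at rate at least $|Z_i|\sin(\varphi_i-\varphi)$. A smallest one increases at rate at least $|Z_i|\sin(\varphi-\varphi_i)$. So the arc never grows.

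Consequently the moduli $m_i=|U^{(i)}|$ satisfy $\dot m_0\asymp m_1$, $\dot m_1\asymp m_2$ and $\dot m_2\asymp m_0^2$, and $m_0\to\infty$. Successive integrations give
$$m_2^2\lesssim m_0^2m_1,\qquad m_1\lesssim m_0^{4/3},\qquad m_2\gtrsim m_0^{5/3},\qquad m_1\gtrsim m_0^{4/3}.$$
Thus $|Z_i|\asymp m_0^{1/3}\asymp\dot m_0/m_0$, and the length of the arc tends to zero. Hence $\mathcal K$ contains a jet with all $Z_i>0$. There $U=Z_1Z_2Z_3$, $U'$ and $U''$ are positive.

Follow that solution along the real axis, writing $U=60T_0^{-3}$, $U'=180T_1^{-4}$, $U''=720T_2^{-5}$. Then
$$T_0'=-(T_0/T_1)^4,\qquad T_1'=-(T_1/T_2)^5,\qquad T_2'=-(T_2/T_0)^6.$$
Let $q=\min T_i/\max T_i$. In cyclic order, either the minimum follows the maximum or the maximum follows the minimum. Both cases give $q'\ge(q-q^4)/\max T_i$. Since $1/\max T_i\asymp U'/U$ is not integrable, $q\to1$. This is convergence to the rational jet. □

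**Lemma A.4.** *Let $u_j$ be tame solutions of (3), with $b_j\to0$, uniformly bounded on $D(c)\times D(\tau_j)$, where $\tau_j\to\infty$. A subsequence converges either to a constant or to*
$$U=-60\,\partial_x\wp(x-x_0;0,g_3),$$
*where $g_3=0$ gives $120(x-x_0)^{-3}$. On any fixed polydisc, the $u_j$ eventually extend meromorphically. They have one pole curve near each pole of the limit and converge elsewhere.*

*Proof.* By the theorems of Montel and Liouville, a limit $U$ exists and is independent of $t$. If it is nonconstant, it has singular data by Lemma A.3. By Lemmas A.1(b) and A.2, these are limits of singular data of the $u_j$, so $A=B=0$. The series (4) is then that of the stated function, with $h=-60g_3/7$.

Apply the same lemmas at each pole of $U$. Tameness and Lemma A.1(a) make $u_j$ meromorphic in a fixed neighborhood of that pole. So the continuations have no monodromy. □

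## B Proof of Proposition 4.1

Throughout, $b=1$. Let $\mathcal P$ consist of the tuples $(p,h,A,B)$, in arbitrary differential fields containing $\mathbb C$, whose series (4) is annihilated by $P$.

We use three standard facts in characteristic zero [15].

- A radical ideal of differential polynomials that is stable under differentiation is a finite intersection of prime differential ideals.
- A derivation preserving an ideal preserves its minimal primes.
- Primitives of elements of a differential field, taken in an extension with the same constants, are algebraically independent unless a nontrivial constant linear combination of them lies in the field (Ostrowski).

### B.1 A Differential Equation for the Acceleration

**Lemma B.1.** *Some nonzero differential polynomial in $g=p'$ alone vanishes on $\mathcal P$.*

*Proof.* The argument goes back to Hurwitz. Let $F$ be the differential field generated by a point of $\mathcal P$. By (5), the coefficients of its series generate $F$ as a field.

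Choose an annihilating polynomial of least order, and then of least degree. Its linearization at the series is a nonzero linear ODE in $z$. Every derivation of $F/\mathbb C$, applied coefficientwise, gives a solution of this ODE. This map is $F$-linear and injective, so $F$ has finite transcendence degree.

Apply this to the generic points of the finitely many components of $\mathcal P$, and multiply the resulting equations for $g$. □

### B.2 A Differential Galois Group

Let $U_0(\zeta)$ be the series (4) in the variable $\zeta$, with $b=p=h=B=0$ and $A=1$. Write $\partial=d/d\zeta$ and $y_i=\partial^iU_0$, so that $\partial y_2=-y_0^2/2$. Give $y_i$ weight $3+i$, and put $\Theta=4y_1^2-3y_0y_2$.

**Lemma B.2.** *No nontrivial linear combination of $1,\Theta,y_1\Theta$ is a derivative in $K_0=\mathbb C(y_0,y_1,y_2)$.*

*Proof.* We first show that the vector field $\partial$ on $\mathbb C^3$ has no invariant algebraic surface. The cofactor of such a surface has weight at most $1$, so it is constant. The top-weight part of its equation is then a first integral, and so is each irreducible factor $Q$ of that part.

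Evaluate $Q$ on the formal solution with constant parameters $A,B$. By homogeneity, the result is $c(AB)^m$, where $Q$ has weight $13m$. The Jacobian of the jet with respect to $(\zeta,A,B)$ is nonzero, also at $B=0$. Hence $c\neq0$, and the family $B=0$ is Zariski dense in $\{Q=0\}$. If $m\ge2$, the gradient of $Q$ would vanish on this family. So $m=1$ and
$$Q=c_1y_0^3y_1+c_2y_0y_2^2+c_3y_1^2y_2 .$$
Now $\partial Q=0$ gives $c_1=c_2=-2c_3$ and $c_3=6c_1$. Thus $Q=0$, a contradiction.

An invariant curve must therefore be invariant under rescaling, since otherwise its rescalings sweep out an invariant surface. But $y_1^3/y_0^4$ is nonconstant for $U_0$. So $y_0,y_1,y_2$ are algebraically independent.

If a rational function has polynomial derivative, its polar surface is invariant. So it is a polynomial. By weights, we may treat $1,\Theta,y_1\Theta$ separately. The first is not a derivative. The only derivatives of weights $8$ and $12$ are spanned by
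$$y_1^2+y_0y_2;\qquad y_1^3+2y_0y_1y_2,\quad 2y_0y_1y_2-y_0^4/2 .$$
These spans contain neither $\Theta$ nor $y_1\Theta$. □

Let $\mathcal L=\partial^3+U_0$. Let $\mathcal S$ be the ring of formal series in $\zeta^j$, $j\in S$, with $\zeta^{-1}$ and $\log\zeta$ adjoined. By the Frobenius method, $\partial\mathcal L$ is surjective on $\mathcal S$ and has a four-dimensional kernel. A basis is
$$y_1,\qquad E=3y_0+\zeta y_1,\qquad \bar E=\zeta^{\bar r-3}+\cdots,\qquad V_6=\zeta^3+\cdots .$$
Up to constant factors, these are the derivatives of (4) with respect to position, $A$, $B$ and $h$. The first three span $\ker\mathcal L$, and $\mathcal LV_6=126$. The derivative $V_2$ with respect to $b$ satisfies $\mathcal LV_2=-y_1$.

Let $\mathcal R$ be the smallest differential $\mathbb C$-subalgebra of $\mathcal S$ that contains $U_0$ and $\zeta$ and is closed under taking preimages by $\partial\mathcal L$. Its fraction field is a union of Picard–Vessiot extensions of $K_0$. Automorphisms of a Picard–Vessiot subextension extend to this field [16], and they preserve $\mathcal R$.

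The Wronskian $W(f)=W(y_1,E,f)$ satisfies $\partial W(f)=\Theta\,\mathcal Lf$. By Lemma B.2 and Ostrowski's theorem, the primitives $\zeta$, $W(V_2)$ and $W(V_6)$ are algebraically independent over $K_0$. So they can be translated independently. In other words, there are differential automorphisms $\sigma$ of $\mathcal R$ fixing $U_0$ with
$$\sigma\zeta=\zeta+\omega,\qquad \sigma V_j-V_j\in\gamma_j\bar E+\mathbb Cy_1+\mathbb CE\quad(j=2,6), \tag{6}$$
for arbitrary $\omega,\gamma_2,\gamma_6\in\mathbb C$.

### B.3 Producing New Singular Data

Take a point of $\mathcal P$ over $F$ with $A\ne0$. Put $\kappa=A'/(rA)$, and enlarge $F$ to contain $k\ne0$ with $k'=\kappa k$. Let $\varepsilon$ be a formal constant. In (4), substitute
$$z=\varepsilon\zeta/k,\qquad z^r=\zeta^r/A .$$
This is compatible with both derivations. It gives
$$u=p+(k/\varepsilon)^3U,\qquad U=U_0+\sum_{n\ge2}\varepsilon^nU_n,\qquad U_2=k^{-2}V_2 .$$
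The function $h$ first appears as the term $k^{-6}hV_6$ of $U_6$. The functions $g$ and $B$ first appear in $U_7$ and $U_{13}$. Equation (1) reads
$$\partial(\partial^3U+U^2/2)+(\varepsilon/k)^2\partial^2U+(\varepsilon/k)^4(U'+3\kappa U+\kappa\zeta\partial U)+(\varepsilon/k)^7g=0. \tag{7}$$
By induction, $U_n\in F\otimes\mathcal R$. So $\sigma U$ is defined. It solves (7) with $\zeta+\omega$ in place of $\zeta$, and $P$ annihilates $p+(k/\varepsilon)^3\sigma U$.

We claim that this solution is the series (4), with $z=\varepsilon(\zeta-e)/k$ and $z^r=(\zeta-e)^r/A$, for data of the form
$$\tilde p=p+\Big(\frac{\varepsilon(\omega+e)}k\Big)',\quad \tilde h=(k/\varepsilon)^6\hat h,\quad\tilde A=A\hat A,\quad\tilde B=(k/\varepsilon)^{13}\hat B/A, \tag{8}$$
where $e,\hat h,\hat A-1,\hat B\in\varepsilon^2F[[\varepsilon]]$. Indeed, both series solve the same equation. If they agree below order $\varepsilon^n$, their difference at that order lies in $F\otimes\ker\partial\mathcal L$. It is removed by adjusting the $n$th coefficients of $e,\hat A,\hat B,\hat h$.

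The shift $\zeta\mapsto\zeta-e$ is invertible, so all coefficients of $P$ on the new series vanish. Thus (8) is a point of $\mathcal P$ over $F((\varepsilon))$. The same construction applies with $(A,r)$ and $(B,\bar r)$ exchanged.

### B.4 Final Step of the Proof

*The functions $A$ and $B$ are constant.* Let $\mathcal J_A$ be the ideal of differential polynomials in $(g,\kappa)$ that vanish at all points of $\mathcal P$ with $A\neq0$. Define $\mathcal J_B$ in the same way, using $B'/(\bar rB)$.

Choose $\gamma_2=1$ in (6). Then $\hat B=(\varepsilon/k)^2(1+O(\varepsilon))$, so
$$\tilde g=g+O(\varepsilon),\qquad \tilde B'/(\bar r\tilde B)=(1-2/\bar r)\kappa+O(\varepsilon).$$
Hence $\kappa\mapsto(1-2/\bar r)\kappa$ maps $\mathcal J_B$ into $\mathcal J_A$. Combined with the symmetric statement, this shows that $\mathcal J_A$ is stable under $\kappa\mapsto|1-2/r|^2\kappa=\frac{19}{30}\kappa$. So $\mathcal J_A$ and its minimal primes are homogeneous in $\kappa$ and its derivatives.

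Next choose $\omega=1$. Then $\tilde g=g+\varepsilon(1/k)''+O(\varepsilon^2)$ and $\tilde\kappa=\kappa+O(\varepsilon^2)$. So $\mathcal J_A$ and its minimal primes are stable under the derivation
$$Q\longmapsto\sum_i\frac{\partial Q}{\partial g^{(i)}}\;k\,(1/k)^{(i+2)},$$
whose coefficients are differential polynomials in $\kappa$.

Let $\mathfrak p$ be a minimal prime. By Lemma B.1, it contains a nonzero $Q(g)$. Take one of least order and degree. Scaling $\kappa$ by a positive integer $n$ replaces $k$ by $k^n$. Modulo $\mathfrak p$, we thus have
$$\sum_i\frac{\partial Q}{\partial g^{(i)}}\,(k^{-n})^{(i+2)}=0\qquad\text{for all }n\ge1 .$$
This is a nonzero linear ODE, so the powers of $k$ are linearly dependent over the constants. Hence $k$ is constant and $\kappa\in\mathfrak p$. Thus $A'=0$ on $\mathcal P$, and by symmetry $B'=0$.

*The functions $h$ and $g$ are constant if $A\neq0$.* Now $k$ is constant, and so are all coefficients of $U$ and $\sigma U$ below order $6$. With $\gamma_6=1$, the sixth coefficient of $\hat B$ is $k^{-6}h$ plus a constant. Since $\tilde B'=0$, we get $h'=0$.

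Then $U_7=k^{-7}gV_7$, where $\mathcal LV_7=-\zeta$. With $\omega=1$, the seventh coefficient of $\hat h$ is $-k^{-7}g/126$ plus a constant. Since $\tilde A\ne0$, we have just shown that $\tilde h'=0$. So $g'=0$. The case $B\neq0$ is symmetric.

A solution as in Proposition 4.1 therefore has singular data with $g,h,A,B$ constant. For small $\tau$, the solution
$$u\big(x+\xi(t+\tau)-\xi(t),\,t+\tau\big)-g\tau$$
has the same singular data as $u$. It equals $u$ by Lemma A.2. Differentiating in $\tau$ gives $u_t+\xi'(t)u_x=g$. □

## C Proof of Proposition 4.2

Let $u$ be a tame real periodic solution. We first continue it meromorphically, with a bound on the number of poles. We then show that the poles would be driven into the strip (2).

Put $a=8/3$. We use the balls
$$\mathbb B((x,t),\ell)=D(x,\ell)\times D(t,\ell^a)$$
of the metric $\max(|x|,|t|^{1/a})$. Where $u$ is meromorphic, let $\Gamma$ be its polar curve, with local branches $x=\xi_j(t)$. It has no component $t=\text{const}$, by (2). Let $\mu$ and $\nu$ be the measures on $\Gamma$ obtained by pulling back area from the $t$-plane and the $x$-plane. Thus $d\nu=|\xi'|^2d\mu$. Poles in a time slice are counted with the multiplicity of the projection to $t$.

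### C.1 Large Values Propagate

**Lemma C.1.** *There is $K$ with the following property. Suppose $u$ is holomorphic on $\mathbb B(q,2\ell)$, $\ell\le1$, and $|u(q)|\ge K\ell^{-3}$. Then some $(x_0,t_0)\in\mathbb B(q,\ell)$ has $M=|u(x_0,t_0)|\ge|u(q)|$, and $u(\cdot,t_0)$ continues holomorphically to $D(x_0,M^{1/10}/2)$ with $|u|\ge M/2$.*

*Proof.* We argue along a sequence with $K\to\infty$. Maximize $|u|d^3$, where $d=\ell-\operatorname{dist}(\cdot,q)$. Move the maximum point to the origin, and call the value of $u$ there $u_0$. Then $Md^3\ge K$ and $|u|\le8M$ on $\mathbb B(0,d/2)$. Put
$$\lambda=M^{-1/3},\qquad\rho=\lambda^a,\qquad\Lambda=M^{1/10}.$$
By Cauchy's estimate, $|u/u_0-1|\le1/8$ on $\mathbb B(0,C\lambda)$ for some $C\to\infty$.

Take the largest $s\le\Lambda/2$ such that $u$ is holomorphic with $|u/u_0-1|\le1/2$ on $\{|x|<s-\Lambda|t|/\rho\}$. Rescale by $\lambda$ at any point of the closure with $|x|\ge C\lambda/2$. Since $\Lambda\lambda^3/\rho=M^{-1/90}\to0$, the limiting domain contains a half-plane times $\mathbb C$.

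The limit is holomorphic there with modulus at least $1/2$. By Lemma A.4 it is constant. So $u$ extends past the closure, and on the closure
$$|u_x|+|u_{xxx}|+\lambda|u_t|=o(M^2).$$

At $x$-distance $e\ge\lambda$ from the boundary, Cauchy's estimate gives $|u_t|\lesssim M\Lambda/(\rho e)$. Integrating $(u^2/2+u_x+u_{xxx})_x=-u_t$ along a radius, we obtain
$$u(x,t)^2-u(0,t)^2=o(M^2)+O(M^{2-1/90}\log M).$$
Hence $|u/u_0-1|\le1/4$ on the closure, which forces $s=\Lambda/2$. □

### C.2 Slowly Moving Poles Are Isolated

**Lemma C.2.** *Suppose $u$ is meromorphic on $\mathbb B_j=\mathbb B((x_j,t_j),\ell_j)$, where*
$$\ell_j\to0,\qquad\mu(\mathbb B_j)=O(\ell_j^{2a}),\qquad\nu(\mathbb B_j)=o(\ell_j^2).$$
*Assume that the centers lie on $\Gamma$, or that the balls are reached from (2) by vertical meromorphic continuation over bounded distances. Then for each $K$ and all large $j$, $u$ extends meromorphically to $D(x_j,K\ell_j)\times D(t_j,\ell_j^a/2)$, with at most one pole in each time slice.*

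*Proof.* We omit the index $j$ and pass to subsequences freely.

*A bounded tube.* Map $\mathbb B$ affinely onto the unit bidisc. The images of $\Gamma$ have bounded area. By Bishop's compactness theorem [17], they converge, as sets and as currents, to an analytic curve or to the empty set. The assumption on $\nu$ makes the limit a locally finite union of lines $x=\text{const}$. So there is a pole-free tube $D(x_*,c\ell)\times D(t_j,7\ell^a/8)$.

On a smaller tube over $D(t_j,3\ell^a/4)$, we have $|u|\lesssim\ell^{-3}$. Otherwise Lemma C.1 gives a large pole-free disc on which $u$ is large. If the center lies on $\Gamma$, this contradicts the presence of a pole near $x_j$ in every time slice. In the other case it contradicts the bound on (2).

Rescale by $\ell$ at any time in $D(t_j,\ell^a/2)$. Then $b=\ell^2$, and $u$ is bounded on a tube of time radius $\tau=\ell^{-4/3}/4$. By Lemma A.4, it remains to exclude an elliptic limit $U$.

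*An expansion.* Suppose $U$ is elliptic, with a pole at $0$. The Cauchy data in the tube vary by $O(\theta)$ over $D(\theta\tau)$. Apply Lemmas A.1, A.2 and A.4 at each time in this disc. For a small fixed $\theta$, they show that the data $\xi,h$ of the pole near $0$ are holomorphic and bounded on $D(\theta\tau)$.

For complex parameters $(s,b)$, consider the Laurent solution with data $\xi(s\tau t)$ and $h(s\tau t)$. Let $v(z;s,b)$ be the value of $u-p$ at $t=0$. By Lemma A.1, $v$ continues along any fixed path that avoids the lattice. It is bounded and holomorphic in $(s,b)$ on a bidisc independent of $j$. Hence
$$v=v^{0}+bV+s\tilde V+O(|s|^2+|b|^2).$$
By weights, the Laurent exponents of $v^0$, $V$ and $\tilde V$ are congruent to $0$, $-1$ and $1$ modulo $3$.

Our solution corresponds to $s=1/\tau$ and $b=\ell^2$, for which $s^2=o(b)$. Therefore
$$\frac1{3b}\sum_{\omega^3=1}\omega\,v(\omega z)=V(z)+o(1)$$
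along each fixed path. The left side is single-valued by Lemma A.4. So the limiting function $V$ is single-valued off the lattice.

*A contradiction.* The function $V$ has residue $60/19$ at $0$, and it solves $V_{zzz}+UV=-U_z+\text{const}$. The homogeneous equation has exponents $-4$, $r-3$ and $\bar r-3$, so its single-valued solutions are multiples of $U_z$. Thus translation by a period changes $V$ by a multiple of $U_z$. As $U$ is periodic, the integral of $V$ around a period parallelogram vanishes. This contradicts the residue. □

**Lemma C.3.** *There are $\ell_0$ and $C$ such that, if $\ell\le\ell_0$ and $u$ is meromorphic on $\mathbb B(q,17\ell)$, then*
$$\mu(\mathbb B(q,\ell))\le C\ell^{2a}+C\ell^{2a-2}\nu(\mathbb B(q,17\ell)).$$

*Proof.* Call $q'=(x',t')\in\Gamma$ *$\varrho$-good* if every time slice of $D(x',16\varrho)\times D(t',\varrho^a)$ contains at most one pole. Almost every point is $\varrho$-good for small $\varrho$.

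Suppose $q'$ is $\varrho$-good and $\nu(\mathbb B(q',16\varrho))\le\epsilon\varrho^2$. Let $\chi$ be a cutoff equal to $1$ on $D(x',8\varrho)$ and supported in $D(x',16\varrho)$. The function $f(t)=\sum\chi(\xi_j(t))$ has Laplacian $\sum\Delta\chi(\xi_j)|\xi_j'|^2$, of total variation $O(\epsilon)$.

Its means over $D(t',\varrho^a)$ and $D(t',(8\varrho)^a)$ therefore differ by $O(\epsilon)$. So $\mu(\mathbb B(q',8\varrho))\lesssim\varrho^{2a}$. By Lemma C.2, $q'$ is $2\varrho$-good, provided $\epsilon$ and $\ell_0$ are small.

Hence almost every $q'\in\Gamma\cap\mathbb B(q,\ell)$ is $\varrho$-good for some $\varrho=2^{-i}\ell$ such that either $i=0$ or $\nu(\mathbb B(q',16\varrho))>\epsilon\varrho^2$. For each $i$, cover these points by $\varrho$-balls about a maximal $\varrho$-separated subset. Each ball has $\mu$-measure at most $\pi\varrho^{2a}$. There are $O(1)$ balls for $i=0$, and $O(\varrho^{-2}\nu(\mathbb B(q,17\ell)))$ for $i>0$. Summing over $i$ proves the lemma. □

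### C.3 Meromorphic Continuation

We now work on the cylinder $\mathbb C/L\mathbb Z$ and count only poles with $\operatorname{Im}x>0$. Let $n(y,t)$ be the number of poles below height $y$.

**Lemma C.4.** *The solution is meromorphic on $\{\operatorname{Im}x>-y_0\}\times\Sigma_{s_0}$. For each $s<s_0$, we have $n(Y,t)\lesssim Y^{11/5}$ uniformly on $\Sigma_s$.*

*Proof.* Take $D(t_c,\eta)\Subset\Sigma_{s_0}$ and $Y\ge y_0$. Put
$$\psi(t)=Y(1-|t-t_c|^2/\eta^2),\qquad d=(\psi(t)-\operatorname{Im}x)_+,\qquad m=5/4 .$$
Suppose $u$ is meromorphic for $0\le\operatorname{Im}x<\psi(t)$. To make the following integrals finite, first lower $\psi$ by a small constant, and let that constant tend to zero at the end.

On the normalization of $\Gamma$, the function $\operatorname{Im}\xi$ is harmonic, and the integral of $\Delta d^{m+2}$ vanishes. Thus
$$(m+1)\int d^m|\nabla d|^2d\mu=\int d^{m+1}|\Delta\psi|\,d\mu .$$
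Since $|\xi'|\le|\nabla d|+|\nabla\psi|$, we get
$$\int d^m\,d\nu\le C(Y/\eta)^2\int d^m\,d\mu. \tag{9}$$

Sum Lemma C.3 over a Whitney covering by balls of radius $\ell=\theta\min(d,Y^{-3/5})$. This gives
$$\int d^md\mu\lesssim\int d^m\ell^{-2}\,d\mathrm{vol}+\theta^{10/3}Y^{-2}\int d^md\nu .$$
For small $\theta=\theta(\eta)$, inequality (9) absorbs the last term. Since $m>1$,
$$\int d^md\mu\le C_\eta Y^{m+11/5}. \tag{10}$$

Suppose the supremum $Y$ of admissible heights is finite. Then $u$ fails to extend at some point $(x_0,t_0)$ with $\operatorname{Im}x_0=\psi(t_0)>0$. Put $x_1=x_0-i\delta$. On $D(x_1,\delta/2)\times D(t_0,c\delta)$ we have $d\asymp\delta$. By (9) and (10), this set has $\nu$-measure $O(\delta^{-5/4})$.

Averaging in $t$, at least half of the points $t\in D(t_0,c\delta/2)$ satisfy
$$\nu\big(\mathbb B((x_1,t),\delta/2)\big)\lesssim\delta^{-5/4+2a-2}=\delta^{25/12}=o(\delta^2).$$
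At these times, Lemmas C.3 and C.2 extend $u$ to $D(x_1,8\delta)$, once $\delta$ is small.

Let $R(t)$ be the radius of meromorphic extension about $x_1$ near time $t$. By E. E. Levi's theorem, $\log R$ is superharmonic [18]. Since $R\ge\delta/2$ throughout, the mean value inequality gives $R(t_0)\ge2\delta$. So $u$ extends at $(x_0,t_0)$, a contradiction.

Finally, $\sum_j(2Y-\operatorname{Im}\xi_j(t))_+$ is subharmonic in $t$. Applying (10) at height $4Y$ gives the bound on $n$. □

### C.4 Equations of Motion for the Poles

Put $\gamma=60/19$, $\varsigma=2\pi\gamma/L$, and
$$H(z)=(60\partial_z^2+\gamma)\frac\pi L\cot\frac{\pi z}L-\frac{i\varsigma}2 .$$
This function has the same principal part as (4), and $H+i\varsigma/2$ is odd. It tends to $-i\varsigma$ as $\operatorname{Im}z\to+\infty$. For $\operatorname{Im}z=-y<0$, it contains only negative frequencies and satisfies $|H|\lesssim y^{-3}e^{-cy}$.

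For almost every $t\in\Sigma_{s_0}$, the function
$$u_+(x,t)=u(x,t)-\sum_jH(x-\xi_j(t))$$
is holomorphic for $\operatorname{Im}x\ge0$. We claim that it has no negative frequencies.

Over a fixed small $t$-disc, the part of $\Gamma$ below height $3Y$ has area $O(Y^{21/5})$, by (9) and (10). An analytic curve has area at least $\pi\varrho^2$ in a Euclidean $\varrho$-ball centered on it [17]. Take $\varrho=Y^{-5}$. The pairs $(y,t)$, with $Y<y<2Y$, whose circle $\operatorname{Im}x=y$ comes within $\varrho$ of $\Gamma$ then have measure $O(\varrho Y^{21/5})$.

So for almost every $t$ and all large $Y=2^i$, some such circle stays $\varrho$ away from $\Gamma$. On it, Lemma C.1 and (2) give $|u|\lesssim\varrho^{-3}+Y^{10}$. The sum is also polynomially bounded there. Computing Fourier coefficients on these circles proves the claim.

Thus $u_+$ is the nonnegative-frequency part of $u$. By (2), it is uniformly bounded. Comparing constant terms with (4) gives
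$$\xi_j'=u_+(\xi_j,t)-\frac{i\varsigma}2+\sum_{l\ne j}H(\xi_j-\xi_l).$$
Write $y_j=\operatorname{Im}\xi_j$ and sum over the poles below height $y$. The odd part of the interaction cancels among them, so
$$\Phi(y,t):=-\sum_{y_j<y}\operatorname{Im}\xi_j'=\frac\varsigma2\,n(y,t)^2+O\big(n(y,t)+G(y,t)^2\big), \tag{11}$$
where $G(y,t)=\sum_j|y-y_j|^{-3/2}e^{-c|y-y_j|}$.

### C.5 Final Step of the Proof

Let $N(Y,s)=\sup_{t\in\Sigma_s}n(Y,t)$.

*The number of poles is bounded on $\Sigma_{s_0/4}$.* Suppose not, and start from $(Y,s_0/4)$ with $N(Y,s_0/4)$ very large. At step $i\ge0$, replace $(Y,s)$ by $(8Y,s+\eta)$, where $\eta=2^{-i-3}s_0$. Stop at the first step for which
$$N_*:=N(8Y,s+\eta)\le N(Y,s)^{21/20}.$$
The process stops, because $N$ grows polynomially. Put $N_1=N(Y,s)$. The earlier steps show that $1/\eta\lesssim N_1^{1/10}$.

For $t\in\Sigma_{s+\eta}$, subadditivity gives $\int_{2Y}^{4Y}G^{5/8}dy\lesssim N_*$. So the heights at which $G>N_*^{9/10}$ have measure less than $D_*=CN_*^{7/16}$. By Lemma C.4, $D_*\lesssim Y^{77/80}$, so $D_*<Y$.

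For each $y\in(2Y,3Y)$, apply (11) at a height in $[y,y+D_*]$ where $G\le N_*^{9/10}$. We obtain
$$\Phi(y,t)\ge\frac\varsigma2n(y,t)^2-CN_*^{9/5}-\sum_{y\le y_j\le y+D_*}|\xi_j'|. \tag{12}$$

Consider the subharmonic function
$$\Psi(t)=\frac1Y\int_{2Y}^{3Y}\sum_j(y-y_j(t))_+\,dy .$$
It satisfies
$$\Psi\le3\int_{2Y}^{3Y}n\,dy\le3YN_*,\qquad \frac{\partial\Psi}{\partial\operatorname{Re}t}=\frac1Y\int_{2Y}^{3Y}\Phi\,dy .$$
Choose $t_1\in\Sigma_s$ with $n(Y,t_1)=N_1$. For $\tau\ge0$, let $\bar\Psi(\tau)$ be the mean of $\Psi$ over $D(t_1+\tau,\eta/4)$. Then $\bar\Psi(0)\ge\Psi(t_1)\ge YN_1$.

By (9) at height $8Y$, the mean of $\sum_{y_j<4Y}|\xi_j'|$ over each such disc is $O(N_*Y/\eta)$. Averaging (12) gives
$$\frac{d\bar\Psi}{d\tau}\ge\frac\varsigma{18}\Big(\frac{\bar\Psi}Y\Big)^2-CN_*^{9/5}-\frac{CD_*N_*}\eta\ge\frac\varsigma{18}\Big(\frac{\bar\Psi}Y\Big)^2-CN_1^{1.89}.$$
For large $N_1$, this forces $\bar\Psi\to\infty$. That contradicts $\Psi\le3YN_*$.

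*There are no poles.* Let $n$ be the largest total number of poles at a time in $\Sigma_{s_0/4}$, and suppose $n\ge1$. On the open set of times with $n$ poles, put $\Pi(t)=\prod_je^{2\pi i\xi_j(t)/L}$. At the boundary of this set a pole escapes to $i\infty$, so $\Pi\to0$. By Radó's theorem, the extension of $\Pi$ by zero is holomorphic. It has isolated zeros, and $|\Pi|\le1$.

Let $\langle\cdot\rangle$ denote the mean over a real period. We have $u(i\infty,t)=\langle u\rangle-i\varsigma n$, and $u^2/2$ has residue $\gamma\xi_j'$ at $\xi_j$. The residue theorem gives
$$i\varsigma\sum_j\xi_j'=\tfrac12\langle u^2\rangle-\tfrac12\big(\langle u\rangle-i\varsigma n\big)^2 .$$
Both sides are holomorphic where $\Pi\neq0$, so the identity holds at all such times. For real $t$, it yields $\sum_j\operatorname{Im}\xi_j'\le-\varsigma n^2/2$. Hence $|\Pi|$ grows exponentially along the real axis, which is impossible.

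So $n=0$, and $u=u_+$ has no negative frequencies. Being real, it is constant in $x$, and then constant by (1). □
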